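# Dropout Universality from One Mean-Square Identity: A Short Proof of the Mean-Field Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

How much analysis do the scaling laws of dropout at the edge of chaos require? Fernandez Sarmiento (2026) showed that the infinite-width correlation map has two sets of critical exponents, one for smooth activations and one for kinked activations. We give a short, self-contained proof under the same regularity and Gaussian integrability assumptions, allowing finitely many kinks at arbitrary positions. The change in slope of the map is a mean-square increment of the activation's derivative, so a kink contributes a crossing probability. One comparison then gives the fixed point, the correlation length and the scaling collapse in both classes, with uniform errors for the full map near the edge.

## 1. Introduction

Two copies of an input drift apart when they pass through a random network with independent dropout masks. Near the edge of chaos, how far do they drift, and over how many layers? Mean-field theory turns this into a question about the fixed point of a scalar correlation map (Poole et al., 2016; Schoenholz et al., 2017).

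Fernandez Sarmiento (2026), cited below as FS, found that the answer depends on the regularity of the activation. At the edge, a small dropout field $h$ gives a correlation length of order $h^{-1/2}$ for smooth activations and $h^{-1/3}$ for kinked ones. The full result consists of an equation of state, seven exponents and a scaling function for each class. For a general kink, FS differentiates the Gaussian kernel twice with Price's theorem, pairs the resulting delta functions, uses boundedness of the remaining terms, and integrates twice. The exponents are then derived class by class from the truncated equations, with a continuum approximation in depth for the relaxation law.

We simplify both stages. First, we differentiate only once. What remains is the mean square of an ordinary function's increment, and a pointwise estimate reduces it to the probability that a short random interval contains a kink. Second, we observe that the true fixed point solves the truncated equation exactly, with a slightly different coefficient. Comparing the two roots treats both classes and every direction of approach to the edge at once. The proof uses no distributions, closed-form kernels or continuum limits. Its only external input is the basic theory of Hermite polynomials.

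Several parts of the picture predate FS. Hayou et al. (2019) proved the relaxation rates without dropout for ReLU and a class of smooth activations, and Tamai et al. (2023) derived exponents without dropout. The ReLU kernel is explicit (Cho & Saul, 2009), and Pretorius et al. (2018) studied it with dropout. The closest general kernel expansion is due to Holzmüller & Schölpple (2025), who subtract reference functions $\operatorname{sgn}(z)z^k$. Their result controls all derivatives of the kernel, but assumes an activation that is infinitely differentiable away from zero, with polynomially bounded derivatives.

Our ingredients also have precedents. Lemma 1 is the first-order identity of Price (1958), in the Hermite form of Daniely et al. (2016). FS splits off the kink and uses the chance of straddling it to motivate the power $3/2$. We apply that picture to the derivative, where it becomes a proof with the exact constant and remainder. The square-root law for crossing probabilities is classical (see Ledoux, 1994). The reciprocal-power substitution for relaxation is standard for critical branching processes (see Slack, 1968), which Liang & Tran-Bach (2020) connected to deep kernels.

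## 2. Mean-Field Background

Consider an infinitely wide multilayer perceptron with activation $\phi$, weight variance $\sigma_w^2$ divided by the fan-in, and bias variance $\sigma_b^2$. Inverted dropout keeps each unit with probability $\rho$, independently for the two inputs. Let $X,Y$ be jointly Gaussian standard normals with correlation $c$. A stationary variance $q>0$ and its correlation map $F$ are given by

$$
q=\frac{\sigma_w^2}{\rho}\,\mathbb E\,\phi(\sqrt qX)^2+\sigma_b^2,
\qquad
F(c)=\frac{\sigma_w^2\,\mathbb E[\phi(\sqrt qX)\phi(\sqrt qY)]+\sigma_b^2}{q}.
$$

The dropout field is $h=1-F(1)\ge0$, and the detuning from the edge is $t=F'(1)-1$.

We work with the decorrelation $x=1-c\in[0,1]$. Set

$$
f(z)=\frac{\sigma_w}{\sqrt q}\,\phi(\sqrt q\,z),
\qquad
\|u\|^2=\mathbb E\,u(X)^2,
\qquad
Q_u(x)=\tfrac12\,\mathbb E\big(u(X)-u(Y)\big)^2 .
$$

Expanding the square shows that one layer sends $x$ to

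$$
G(x)\equiv1-F(1-x)=h+Q_f(x).\tag{1}
$$

We treat $\sigma_w$, $q$ and $h\ge0$ in (1) as free parameters. This covers the networks above and also the formal ReLU family in FS, where $t$ and $h$ are tuned independently.

Let $m$ be the largest fixed point of $G$ in $[0,1]$. Its multiplier is $\lambda=G'(m)=F'(1-m)$, and the correlation length is $\xi=-1/\log\lambda$. The susceptibility $\partial_hm$ is taken at fixed $f$, and is one-sided at $h=0$. We write $\sim$ when a ratio tends to one, and $\asymp$ when it stays between positive constants.

## 3. Universality Classes and Critical Scaling

### 3.1 Regularity and Exponents

Let $(\sigma_w,q)$ range over a compact set $\mathcal K\subset(0,\infty)^2$, and let $q_+$ be the largest variance in it. This allows the variance to move with the dropout rate. We assume one of the following.

**Smooth class.** The activation is $C^2$ and not affine, $\phi''$ is locally absolutely continuous, and $\phi,\phi',\phi'',\phi'''\in L^2(\mathcal N(0,q_+))$. Put

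$$
s=1,\qquad b=\frac g2,\qquad g=\|f''\|^2=\sigma_w^2q\,\mathbb E\,\phi''(\sqrt qX)^2 .
$$

**Kinked class.** The activation is continuous, and is $C^2$ outside finitely many points $a_j$. At these points its slope jumps by amounts $\Delta_j$, not all zero. The ordinary second derivative $\phi''$ is bounded on bounded sets, and $\phi,\phi',\phi''\in L^2(\mathcal N(0,q_+))$. Put

$$
s=\frac12,\qquad b=\kappa=\frac{\sqrt2\,\sigma_w^2}{3\pi}\sum_j\Delta_j^2\,e^{-a_j^2/(2q)} .
$$

For ReLU at $\sigma_w^2=2$, this gives $\kappa=2\sqrt2/(3\pi)$. All implied constants below depend only on $\phi$ and $\mathcal K$.

**Theorem.** *In either class there is $\varepsilon=\varepsilon(\phi,\mathcal K)>0$ such that the following hold whenever $|t|+h\le\varepsilon$.*

*(i) Equation of state. The fixed point $m$ exists, attracts every orbit starting in $(0,1]$, and is positive exactly when $h>0$ or $t>0$. It tends to zero as $(t,h)\to0$, and*

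$$
h=b\,m^{1+s}-tm+O(m^{1+2s}).\tag{2}
$$

*(ii) Scaling. Suppose $(t,h)\ne(0,0)$. Let $M$ be the largest nonnegative root of $h=bM^{1+s}-tM$, and put $\Lambda=(1+s)bM^s-t$. Then $\Lambda$ is positive and tends to zero as $(t,h)\to0$. Moreover, $0<\lambda<1$ and*

$$
m=M\big(1+O(\Lambda)\big),\qquad
\xi=\frac1\Lambda+O(1),\qquad
\partial_hm=\frac1\Lambda+O(1).\tag{3}
$$

*(iii) Relaxation. At $t=h=0$, every orbit $m_{\ell+1}=G(m_\ell)$ starting in $(0,1]$ satisfies $m_\ell\sim(sb\ell)^{-1/s}$.*

The proof is in Appendices A and B. Equation (2) contains the two equations of state of FS:

$$
h=\tfrac g2m^2-tm+O(m^3),\qquad h=\kappa m^{3/2}-tm+O(m^2).
$$

To obtain the exponents, evaluate $M$ and $\Lambda$ on the axes:

$$
(M,\Lambda)=
\begin{cases}
(0,\ |t|), & h=0,\ t<0,\\[2pt]
\big((t/b)^{1/s},\ st\big), & h=0,\ t>0,\\[2pt]
\big((h/b)^{1/(1+s)},\ (1+s)(bh^s)^{1/(1+s)}\big), & t=0,\ h>0.
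\end{cases}
$$

The exponent $\alpha$ refers to the potential $\Phi(x)=\frac{b}{2+s}x^{2+s}-\frac t2x^2-hx$, the integral of the leading equation of state. For $h=0$ and $t>0$, its stationary value is

$$
\Phi(M)=-\frac{s}{2(2+s)}\,b^{-2/s}\,t^{1+2/s}.
$$

These formulas and the theorem give Table 1.

**Table 1.** Critical exponents. The last two columns are those of FS.

| Exponent | Definition | Value | Smooth | Kinked |
|---|---|---|---|---|
| $\nu_t$ | $\xi(t,0)\asymp\lvert t\rvert^{-\nu_t}$ | $1$ | $1$ | $1$ |
| $\beta$ | $m(t,0)\asymp t^\beta$, $t>0$ | $1/s$ | $1$ | $2$ |
| $\theta_{\rm rel}$ | $m_\ell\asymp\ell^{-\theta_{\rm rel}}$, $t=h=0$ | $1/s$ | $1$ | $2$ |
| $\gamma$ | $\partial_hm(t,0)\asymp\lvert t\rvert^{-\gamma}$ | $1$ | $1$ | $1$ |
| $\delta$ | $m(0,h)\asymp h^{1/\delta}$ | $1+s$ | $2$ | $3/2$ |
| $\nu_\rho$ | $\xi(0,h)\asymp h^{-\nu_\rho}$ | $s/(1+s)$ | $1/2$ | $1/3$ |
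| $\alpha$ | $-\Phi(M)\asymp t^{2-\alpha}$, $h=0$, $t>0$ | $1-2/s$ | $-1$ | $-3$ |

### 3.2 Scaling Collapse

For $h>0$, put $\tau=t/(bh^s)^{1/(1+s)}$, and let $y(\tau)$ be the positive root of $y^{1+s}-\tau y=1$. Substitution gives $M=(h/b)^{1/(1+s)}y(\tau)$. Hence, by (3),

$$
m\sim(h/b)^{1/(1+s)}\,y(\tau),
\qquad
\xi^{-1}\sim(bh^s)^{1/(1+s)}\big[(1+s)y(\tau)^s-\tau\big]
$$

as $(t,h)\to0$, uniformly in $\tau$. In the smooth class, $y=\tau/2+\sqrt{1+\tau^2/4}$ and $\Lambda=\sqrt{t^2+2gh}$. In the kinked class, $w=\sqrt y$ solves $w^3-\tau w^2=1$. These are the two scaling functions of FS.

For bias-free ReLU, homogeneity makes the normalized correlation map $2\rho\,\mathbb E[X_+Y_+]$, whether or not the variance is stationary. This is (1) with $\sigma_w^2=2\rho$, $q=1$ and $h=1-\rho$. Thus $t=-h$ and $\tau\to0$, so $\xi\sim\frac23\kappa^{-2/3}h^{-1/3}$ on this path too.

### 3.3 Dropout Scheduling

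We include the scheduling consequence for completeness; this step is the argument of FS. Fix $f$ with $t=0$, and take fields $0\le h_\ell\le h_{\max}\le\varepsilon$ with mean $\bar h$ over $L$ layers. FS compares schedules by averaging the decay rates at the local fixed points. With $\nu=s/(1+s)$ and $\xi(0,0)=\infty$, (3) gives

$$
\xi_{\rm eff}^{-1}\equiv\frac1L\sum_\ell\frac1{\xi(0,h_\ell)}
=(1+s)\,b^{1/(1+s)}\big(1+O(h_{\max}^\nu)\big)\,\frac1L\sum_\ell h_\ell^\nu .
$$

By concavity,

$$
\bar h\,h_{\max}^{\nu-1}\le\frac1L\sum_\ell h_\ell^\nu\le\bar h^\nu ,
$$

and uniform dropout attains the upper bound. If two fields lie strictly between $0$ and $h_{\max}$, moving them apart at fixed sum lowers $\sum_\ell h_\ell^\nu$. The leading decay rate is therefore minimized by the schedules with at most one partially filled layer, which are permutations of one another.

The schedule that fills the earliest layers also maximizes $\sum_\ell h_\ell w_\ell$ for any decreasing weights, since moving mass earlier cannot lower this sum. The regularization-reach objective of FS has this form.

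## 4. Conclusions

The two universality classes differ through one estimate. The mean-square increment of $f'$ is of order $x$ for a smooth activation and of order $\sqrt x$ for a kinked one. Given that estimate, the same argument yields the equation of state, the exponents and the collapse in both classes.

## 5. Limitations

Like the result it reproves, the theorem concerns the infinite-width correlation map at initialization. Not every pair $(t,h)$ is realized by a finite-variance network with a given activation. Section 3.3 optimizes the objectives proposed by FS, and makes no claim about the exact dynamics of an abrupt schedule or about trained performance.

## Appendix A. The Slope of the Correlation Map

### A.1 The Mean-Square Identity

Let $p$ be the standard normal density. The normalized Hermite polynomials $e_n$ form an orthonormal basis of $L^2(p)$ and satisfy

$$
\mathbb E[e_n(X)e_k(Y)]=c^n\mathbf 1_{n=k},
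\qquad
(e_{n-1}p)'=-\sqrt n\,e_np
$$

(see O'Donnell, 2014, Chapter 11). For $u=\sum_nu_ne_n\in L^2(p)$, the first relation gives

$$
Q_u(x)=\sum_nu_n^2\big(1-(1-x)^n\big).\tag{4}
$$

Thus $Q_u$ is continuous on $[0,1]$, and is strictly increasing unless $u$ is constant.

**Lemma 1.** *If $u$ is locally absolutely continuous and $u,u'\in L^2(p)$, then on $[0,1]$*

$$
Q_u'=\|u'\|^2-Q_{u'},\qquad\text{and hence}\qquad Q_u(x)\le\|u'\|^2x .
$$

*Proof.* The function $ue_{n-1}p$ and its derivative are integrable by Cauchy–Schwarz, so the derivative integrates to zero. This says that the coefficient of $e_{n-1}$ in $u'$ is $\sqrt n\,u_n$. In particular, $\sum_nnu_n^2=\|u'\|^2<\infty$. We may therefore differentiate (4) term by term, obtaining $\sum_{n\ge1}nu_n^2(1-x)^{n-1}=\|u'\|^2-Q_{u'}(x)$. ∎

### A.2 Smooth and Kinked Activations

**Lemma 2.** *In either class, $Q_{f'}(x)=(1+s)\,b\,x^s+O(x^{2s})$ on $[0,1]$.*

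*Proof.* For $q\le q'$, the density of $\mathcal N(0,q)$ is at most $\sqrt{q'/q}$ times that of $\mathcal N(0,q')$. So the norms used below are bounded on $\mathcal K$, and $b\asymp1$.

*Smooth class.* Lemma 1, applied to $f'$ and then to $f''$, gives

$$
|Q_{f'}'(x)-g|=Q_{f''}(x)\le\|f'''\|^2x .
$$

Integrating gives $Q_{f'}(x)=gx+O(x^2)$.

*Kinked class.* Let $I$ be the interval between $X$ and $Y$. Since $X-Y$ has law $\mathcal N(0,2x)$, the length $D$ of $I$ satisfies $\mathbb ED=2\sqrt{x/\pi}$ and $\mathbb ED^2=2x$. The midpoint of $I$ is independent of $D$ and has law $\mathcal N(0,1-x/2)$. Its density at $z+v$ is at most $1$ and equals $p(z)+O(|v|+x)$. Integrating over $|v|\le D/2$ shows that $\mathbb P(z\in I\mid D)$ is at most $D$ and equals $p(z)D+O(D^2+xD)$. Hence

$$
\mathbb P(z\in I)=2p(z)\sqrt{x/\pi}+O(x),
\qquad
\mathbb E[D\,\mathbf 1_{z\in I}]\le2x.\tag{5}
$$

The function $f'$ jumps by $d_j=\sigma_w\Delta_j$ at $z_j=a_j/\sqrt q$. Away from these points, write $f'=r+\sum_jd_j\mathbf 1_{(z_j,\infty)}$. Here $r$ is locally Lipschitz on $\mathbb R$, $r'=f''$ almost everywhere, and $r,r'\in L^2(p)$. Let $V=r(\max I)-r(\min I)$ and $B_j=\mathbf 1_{z_j\in I}$. We claim that, almost surely,

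$$
\big(f'(X)-f'(Y)\big)^2=\Big(V+\sum_jd_jB_j\Big)^2
=\sum_jd_j^2B_j+O\Big(V^2+D\sum_jB_j\Big).\tag{6}
$$

To check this, fix $\eta\in(0,1]$ smaller than every gap between the $z_j$, uniformly on $\mathcal K$.

- If $I$ contains no $z_j$, the error is $V^2$.
- If $I$ contains some $z_j$ and $D\le\eta$, it contains only one. The error is $V^2+2d_jV=V^2+O(D)$, because $r'$ is bounded near $z_j$.
- If $I$ contains some $z_j$ and $D>\eta$, the error is $O(V^2+1)=O(V^2+D)$.

Lemma 1 gives $\mathbb EV^2=2Q_r(x)\le2\|r'\|^2x$. Taking expectations in (6) and using (5),

$$
Q_{f'}(x)=\sqrt{x/\pi}\,\sum_jd_j^2\,p(z_j)+O(x)=\tfrac32\kappa\sqrt x+O(x).\qquad∎
$$

## Appendix B. Critical Scaling in Both Classes

We now prove the theorem. Put $R(x)=\int_0^xQ_{f'}$. Lemma 1 applied to $f$ gives $1+t=\|f'\|^2$ and turns (1) into the exact formula

$$
G(x)=h+(1+t)x-R(x).\tag{7}
$$

By Lemma 2,

$$
R'(x)=(1+s)bx^s+O(x^{2s}),\qquad R(x)=bx^{1+s}+O(x^{1+2s}).\tag{8}
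$$

Neither $f$ nor $f'$ is constant, so $G$ and $R'$ are strictly increasing.

### B.1 The Fixed Point

For $x>0$, (7) reads

$$
G(x)-x=x\big(t-T(x)\big),\qquad T(x)=\frac{R(x)}x-\frac hx .
$$

The function $T$ is continuous and strictly increasing, because $R(x)/x$ is the average of $R'$ over $[0,x]$. Its limit at zero is $-\infty$ if $h>0$ and $0$ if $h=0$. For each sufficiently small fixed $x_0$, (8) gives $R(x_0)\ge\frac12bx_0^{1+s}$. Thus $T(x_0)>t$ once $|t|+h$ is small, uniformly on $\mathcal K$.

If $h>0$ or $t>0$, there is therefore exactly one positive fixed point, and it lies below $x_0$. Otherwise $m=0$. Since $x_0$ can be taken arbitrarily small, $m\to0$ uniformly.

The increasing map $G$ lies above the diagonal on $(0,m)$ and below it on $(m,1]$. Every orbit starting in $(0,1]$ thus converges monotonically to $m$. Finally, $h=R(m)-tm$ and (8) give (2). This proves (i).

### B.2 Comparison with the Leading Equation

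If $h=0$ and $t<0$, then $m=M=0$ and $\Lambda=|t|$. In the other cases of (ii), both $m$ and $M$ are positive. Put $b_*=R(m)/m^{1+s}=b(1+O(m^s))$. The equations for the two roots are

$$
b_*m^s-\frac hm\;=\;t\;=\;bM^s-\frac hM .
$$

If $m\ge M$, they give $b_*m^s\le bM^s$. If $m\le M$, they give the reverse inequality. Either way, $(m/M)^s$ lies between $1$ and $b/b_*$, so $m/M=1+O(m^s)$. Since $m\to0$, we get $M\to0$, $\Lambda\to0$ and

$$
m=M\big(1+O(M^s)\big).
$$

In every case $bM^s\ge t$, so $\Lambda\ge sbM^s$. Hence $\Lambda>0$ and $M^s=O(\Lambda)$, which proves the first estimate in (3). By (7) and (8),

$$
1-\lambda=R'(m)-t=(1+s)bM^s-t+O(M^{2s})=\Lambda+O(\Lambda^2).
$$

For small $\varepsilon$, this gives $0<\lambda<1$ and $\xi=1/\Lambda+O(1)$.

At fixed $f$, the function $h\mapsto m$ inverts the increasing branch of the convex $C^1$ function $R(x)-tx$. Therefore $\partial_hm=1/(1-\lambda)=1/\Lambda+O(1)$. This proves (ii).

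### B.3 Relaxation at the Edge

At $t=h=0$, the orbit stays positive because $G$ is strictly increasing, and it tends to zero by (i). Equations (7) and (8) give $m_{\ell+1}=m_\ell\big(1-bm_\ell^s+O(m_\ell^{2s})\big)$. Raising this to the power $-s$,

$$
m_{\ell+1}^{-s}-m_\ell^{-s}=sb+O(m_\ell^s)\longrightarrow sb .
$$

Summing gives $m_\ell^{-s}\sim sb\ell$, which proves (iii). ∎
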